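\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Non-Monotone Submodular Pruning:\\
Linear-Size Cores at $1/2$ and a Deterministic Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Containment pruning replaces a ground set of $n$ elements by a small core that
still holds a good feasible solution for every budget up to $k$. For
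non-negative, non-monotone submodular objectives, the best known
polynomial-query guarantee is a factor $1/2-\eps$ with $O(k/\eps)$ elements and
$O(nk/\eps)$ queries. We remove $\eps$ from all three bounds. Our randomized
algorithm keeps at most $20k$ elements, makes $O(nk)$ queries, and has expected
containment factor at least $1/2$ at every budget. The size is optimal up to a
constant. Two variants achieve $1/2-\eps$ with $O(k)$ elements, independently
of $\eps$: one with failure probability exponentially small in $k$, and one in
expectation with $\tilde O(n/\eps)$ queries. All of these algorithms query only
sets of size at most $k$. In that model we prove that randomization is
necessary: deterministic algorithms with polynomially many queries need
$\Omega(k/\eps)$ elements, which matches the known upper bound.
\end{abstract}

\section{Introduction}

\paragraph{Pruning before solving.}
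An exact solver that is too slow for a full data set may be usable once most of
the candidates have been discarded. For this to be safe, a good solution must
survive, even when the final budget is chosen after the pruning is done. Nath
and Kuhnle~\cite{NK} and Kuhnle~\cite{K26} formalized this requirement for
submodular objectives. For $P\subseteq N$ and an integer $j\ge1$, write
\[
 M_j(P)=\max\{f(U):U\subseteq P,\ |U|\le j\},\qquad \OPT_j=M_j(N).
\]

\begin{problem}[Budget-range pruning~\cite{K26}]
The input is a value oracle for a submodular function
$f\colon2^N\to\mathbb R_{\ge0}$ and integers $p\ge k\ge1$. The task is to return
a core $P\subseteq N$ with $|P|\le p$ and $M_j(P)\ge\alpha\,\OPT_j$ for all
$j\le k$, with the \emph{containment factor} $\alpha$ as large as possible.
\end{problem}

\paragraph{Why core size matters.}
Kuhnle~\cite[Theorem~4.1]{K26} showed that the union of $\ell$ disjoint greedy
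solutions has containment factor $\frac12(1-1/\ell)$, with no monotonicity
assumption. For large $\ell$ this is more than efficient optimization can
deliver, since beating a ratio of about $0.4704$ takes exponentially many
queries~\cite{AL}. The extra value has to be recovered by an expensive search
inside the core, and the cost of that search is governed by the core's size.

\paragraph{The gap.}
Disjoint greedy needs $\Theta(k/\eps)$ elements to guarantee $1/2-\eps$. The
randomized window algorithm of~\cite[Theorem~4.3]{K26} keeps $O(k^2/\eps)$.
The dependence on $\eps$ has the same cause in both. A greedy choice can damage
the optimum, and spreading the choices over $\ell k$ candidates reduces this
damage only to a $1/\ell$ fraction. Must the core grow without bound as the
factor approaches $1/2$? Can $1/2$ itself be reached?

\subsection{Contributions}

\begin{itemize}
\item \textbf{Factor $1/2$ with a linear-size core.}
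With $O(nk)$ queries we find at most $20k$ elements such that
$\E M_j(P)\ge\OPT_j/2$ for every $j\le k$ (Theorem~\ref{thm:main}). For a single
budget, $6k$ elements suffice. The algorithm chooses its candidate windows so
that extra greedy gain pays for all of the damage, and it stores only a sample
of those windows.

\item \textbf{High probability and near-linear queries.}
With $25k$ elements, the factor $1/2-\eps$ holds for all budgets at once, except
with probability $O(k^2)e^{-\Omega(\eps^5k)}$ (Theorem~\ref{thm:whp}). With $44k$
elements, it holds in expectation using $\tilde O(n/\eps)$ queries
(Theorem~\ref{thm:fast}).

\item \textbf{A tight deterministic barrier.}
Call a query \emph{feasible} if the queried set has at most $k$ elements.
Disjoint greedy and all our algorithms make only feasible queries. A
deterministic algorithm with polynomially many feasible queries needs
$\Omega(k/\eps)$ elements for the factor $1/2-\eps$, even at a single budget
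(Theorem~\ref{thm:lower}).
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
Result & Factor & Core size & Queries & Guarantee\\
\midrule
Disjoint greedy~\cite{K26} & $1/2-\eps$ & $O(k/\eps)$ & $O(nk/\eps)$ & deterministic\\
Window pruning~\cite{K26} & $1/2-\eps$ & $O(k^2/\eps)$ & $O(nk)$ & expectation\\
\midrule
Theorem~\ref{thm:main} & $1/2$ & $20k$ & $O(nk)$ & expectation\\
Theorem~\ref{thm:whp} & $1/2-\eps$ & $25k$ & polynomial & high probability\\
Theorem~\ref{thm:fast} & $1/2-\eps$ & $44k$ & $\tilde O(n/\eps)$ & expectation\\
Theorem~\ref{thm:lower} & $1/2-\eps$ & $\Omega(k/\eps)$ & polynomial, feasible & deterministic\\
\bottomrule
\end{tabular}
\caption{Non-monotone pruning under a cardinality constraint. The last row is a
lower bound.}
\end{table}

\paragraph{Paper organization.}
Section~\ref{sec:prelim} lists the tools we use. Section~\ref{sec:rand} gives the
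algorithms, Section~\ref{sec:det} the lower bound, and Section~\ref{sec:concl} the
remaining questions. Appendix~\ref{app:related} discusses earlier work, and
Appendices~\ref{app:main}--\ref{app:lower} contain the full proofs.

\section{Preliminaries}\label{sec:prelim}

Throughout, $|N|=n\ge k$ and $f$ is non-negative and submodular. We allow
$f(\emptyset)>0$. We write $S+e=S\cup\{e\}$, $f(e\mid S)=f(S+e)-f(S)$ and
$z_+=\max\{z,0\}$. Two standard consequences of submodularity are used
repeatedly.

\begin{fact}[Thinning]\label{fact:thin}
For every set $U$ and every $j\ge1$, $f(U)\le\max\{1,|U|/j\}\,M_j(U)$.
\end{fact}
\begin{proof}
If $U\neq\emptyset$, then $\sum_{e\in U}f(e\mid U\setminus\{e\})\le f(U)$. So
some element can be deleted while keeping a $1-1/|U|$ fraction of the value.
Repeat until at most $j$ elements remain.
\end{proof}

\begin{fact}[Disjoint damage]\label{fact:damage}
For pairwise disjoint sets $C_1,\dots,C_m$ and any set $U$,
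\[
 \sum_i\bigl(f(U)-f(U\cup C_i)\bigr)_+\le f(U).
\]
\end{fact}
\begin{proof}
Let $C$ be the union of the sets that contribute a positive term. By
submodularity the sum is at most $f(U)-f(U\cup C)$.
\end{proof}

\subsection{Known algorithms}

\begin{fact}[Interlaced greedy {\cite[Theorems~1--3]{K19}}]\label{fact:approx}
Given $K\le n$, a deterministic algorithm finds $A$ with $|A|\le K$ and
$f(A)\ge\OPT_K/4$ using $O(nK)$ queries. Another finds such a set with
$f(A)\ge\OPT_K/5$ using $O(n\log(2n))$ queries. Both query only sets of size at
most $K$.
\end{fact}

\begin{fact}[Dependent rounding~\cite{Sri,GKPS}]\label{fact:round}
Given $\pi\in[0,1]^N$, one can efficiently sample $Q\subseteq N$ such that
$|Q|\le\lceil\sum_e\pi_e\rceil$ always, $\Pr[e\in Q]=\pi_e$, and
$\Pr[e,e'\in Q]\le\pi_e\pi_{e'}$ for $e\ne e'$.
\end{fact}

\begin{fact}[Disjoint greedy {\cite[Theorem~4.1, Remark~4.2]{K26}}]\label{fact:sdg}
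For an integer $\ell\ge1$, a deterministic algorithm with $O(nk\ell)$ feasible
queries finds $G$ with $|G|\le\ell k$ and $M_j(G)\ge\frac12(1-1/\ell)\OPT_j$ for
all $j\le k$.
\end{fact}

\section{Randomized Pruning}\label{sec:rand}

\paragraph{Can greedy pay for its own damage?}
Let $O$ be optimal and let $S$ be the current greedy set. Adding a uniform
element of a window $W$ to $S$ may cost $f(O\cup S)$ about $f(O)/|W|$ in
expectation. Suppose the marginal gains in $W$ exceed a threshold $\tau$ by a
total of $\lambda$. Then the same choice gains $\tau+\lambda/|W|$ in
expectation. Damage and surplus both scale as $1/|W|$, so a value
$\lambda=\Theta(f(O))$ covers the damage for a window of any size. We therefore
fix the window's total surplus and let its cardinality vary.

\begin{definition}[Surplus window]\label{def:window}
For $g\in\mathbb R^N$ and $\lambda>0$, let $\textsc{Window}(g,\lambda)=(\tau,r,W)$,
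where
\[
 \tau=\min\Bigl\{z\ge0:\sum_e(g(e)-z)_+\le\lambda\Bigr\},\qquad
 r(e)=(g(e)-\tau)_+,
\]
and $W=\{e:r(e)>0\}$ if $\tau>0$, while $W=\emptyset$ if $\tau=0$.
\end{definition}

We always have $g(e)\le\tau+r(e)$ and $\sum_er(e)\le\lambda$. If $\tau>0$, then
$\sum_{e\in W}r(e)=\lambda$, so $W\neq\emptyset$, and $g=\tau+r$ on $W$.

\begin{algorithm}[ht]
\caption{\textsc{SurplusPrune}$(K)$}\label{alg:block}
$A\gets$ the $1/4$-approximation of Fact~\ref{fact:approx} at budget $K$\;
$L\gets f(A)$, \ $\theta\gets L/2$, \ $S_0\gets\emptyset$\;
\lIf{$L=0$}{\Return $\emptyset$}
\For{$t=0,\dots,K-1$}{
 $\lambda_t\gets8L\bigl(1-(t+\frac12)/K\bigr)$\;
 $(\tau_t,r_t,W_t)\gets\textsc{Window}(f(\cdot\mid S_t),\lambda_t)$\;
 \lIf{$W_t=\emptyset$}{$S_{t+1}\gets S_t$}
 \lElse{draw $w_t$ uniformly from $W_t$ and set $S_{t+1}\gets S_t+w_t$}
}
$\pi_e\gets\min\{1,\sum_{t<K}r_t(e)/\theta\}$ for every $e\in N$\;
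Sample $Q$ from $\pi$ by Fact~\ref{fact:round}\;
\Return $P_K=A\cup S_K\cup Q$\;
\end{algorithm}

The \emph{scales} are the positive integers $\lfloor k/2^i\rfloor$, $i\ge0$.
They sum to less than $2k$, and every $j\le k$ lies in $[K/2,K]$ for some scale
$K$. The core $P$ is the union of the \emph{blocks} $P_K$ over all scales.

\begin{theorem}[Linear-Size $1/2$ Containment]\label{thm:main}
For every non-negative submodular $f$, the core $P$ is computed with $O(nk)$
feasible queries, always satisfies $|P|\le20k$, and has
\[
 \E\,M_j(P)\ \ge\ \tfrac12\,\OPT_j\qquad\text{for every }j\le k.
\]
For the single budget $j=k$, one block with $\theta=L$ gives the same guarantee
with at most $6k$ elements.
\end{theorem}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:main})]
\emph{Damage.} The first $j$ steps gain $T+X$, where $T$ is the sum of the
thresholds and $X$ is the surplus collected. In expectation, the average of
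$f(O\cup S_t)$ over $t<j$ is at least $f(O)-X/2$.

\emph{Sampling.} An optimal element $o$ that is missing from $Q$ has average
marginal gain at most $(T+R(o))/j$, where $R(o)=\sum_{t<j}r_t(o)$. A sampled
element is available to the downstream solver and incurs no such loss.
Sampling in proportion to $R(o)$ cancels the excess. It also pays for thinning
$(O\cap Q)\cup S_t$ when that set is too large.

\emph{Combining.} Given the greedy run, the expectation of $2M_j(P)$ is at least
the average of $f(O\cup S_t)$ plus $X/2$. The two terms in $X$ cancel.
\end{proof}

\begin{remark}[Optimality of the size]
For $f(S)=|S|$, a factor of $1/2$ requires $k/2$ elements. The size in
Theorem~\ref{thm:main} is therefore optimal up to a constant.
\end{remark}

\paragraph{From expectation to high probability.}
We cannot evaluate $M_j(P)$ efficiently, so we cannot repeat the algorithm and
keep the best core. Instead we compute the windows from expected marginal
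gains, which makes the choices $w_t$ independent. A small set of extra elements
then forces the contained value to concentrate.

\begin{theorem}[High-Probability Containment]\label{thm:whp}
For every $\eps\in(0,1/2)$, an algorithm with $\mathrm{poly}(n,1/\eps)$ feasible
queries returns at most $25k$ elements. With probability
$1-O(k^2)e^{-\Omega(\eps^5k)}$, its core satisfies $M_j(P)\ge(1/2-\eps)\OPT_j$
simultaneously for all $j\le k$. The implied constants are absolute.
\end{theorem}
\begin{proof}See Appendix~\ref{app:whp}.\end{proof}

\paragraph{Can the core be found faster?}
Windows can also be computed from old marginal gains, provided a random test
confirms that most of the recorded surplus is still there.

\begin{theorem}[Fast Containment]\label{thm:fast}
For every $\eps\in(0,1/2)$, an algorithm with $O(n\eps^{-1}\log^3(n/\eps))$
feasible queries returns at most $44k$ elements and has
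$\E M_j(P)\ge(1/2-\eps)\OPT_j$ for every $j\le k$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:fast}.\end{proof}

\section{Deterministic Pruning}\label{sec:det}

\paragraph{Is randomization needed?}
With feasible queries it is. The $O(1/\ell)$ loss in Fact~\ref{fact:sdg} has the
best order that a deterministic algorithm can achieve.

\begin{theorem}[Deterministic Pruning Hardness]\label{thm:lower}
For every integer $\ell\ge1$ there are $c_\ell,C_\ell>0$ such that the following
holds for infinitely many $k$. Suppose a deterministic algorithm makes at most
$e^{c_\ell k}$ queries, all feasible, and returns at most $\ell k$ elements. Then
for some non-negative submodular function on at most $C_\ell k$ elements, its
output satisfies
\[
 M_k(P)\le\Bigl(\frac12-\frac{10^{-5}}{\ell}\Bigr)\OPT_k .
\]
\end{theorem}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:lower})]
\emph{A base function with gap $1/2$.} Half of the optimal value comes from a
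small visible set, and half from a set planted among many decoys. The decoys
can replace either half but add almost nothing to the visible one. A core that
misses the planted set therefore holds about half of the optimum.

\emph{A perturbation.} We add a second function, with weight $\Theta(1/\ell)$,
in which the decoys retained by the algorithm are worse than the others. This
pushes the gap below $1/2$. Only $\ell k$ decoys are retained, so their total
damage is bounded and the function stays non-negative.

\emph{Hiding.} The differences between elements show only on queries that are
unbalanced with respect to a hidden partition. For a suitable partition, the
algorithm makes no such query.
\end{proof}

Thus, for small $\eps$ and polynomially many feasible queries, the core size
needed for the factor $1/2-\eps$ is $\Theta(k/\eps)$ without randomization and
$\Theta(k)$ with it.

\section{Conclusion}\label{sec:concl}

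A core of $O(k)$ elements suffices for expected containment $1/2$ at every
budget, and it can be found with the query complexity of greedy. We have not
optimized the constant $20$, and we give no factor above $1/2$. Our lower bound
uses the restriction to feasible queries. We do not know whether a deterministic
algorithm that queries larger sets can reach $1/2-\eps$ with $O(k)$ elements.
Another question is whether a core of cost $O(B)$ gives the same factor for a
knapsack budget $B$.

\appendix

\section{Additional Related Work}\label{app:related}

\paragraph{Ground-set pruning.}
The closest work is~\cite{K26}. From it we take the split of the optimum into
retained and missed elements, and the comparison of a greedy prefix with its
union with the retained part. Uniform sampling from a window of high marginal
gains is the random greedy method of Buchbinder et al.~\cite{BFNS}, which
\cite{K26} adapts to pruning by storing whole windows of a fixed size. The new
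ingredients here are the surplus rule for the window and the sampling argument
of Lemma~\ref{lem:sample}.

\paragraph{Streaming.}
Alaluf et al.~\cite{AEFNS} earlier obtained single-budget containment $1/2-\eps$
in one pass. Given an estimate of the optimum, they store $O(1/\eps)$ disjoint
threshold solutions of size at most $k$. We use that construction with a much
higher threshold in Appendix~\ref{app:whp}.

\paragraph{Parameterized and bicriteria algorithms.}
When the number of queries may be exponential in $k$, ratios $0.539$~\cite{RZ}
and $1-1/e-\eps$~\cite{NVZ} are achievable directly. Our algorithms are
polynomial in both $n$ and $k$. Bicriteria algorithms~\cite{FK} return a valuable
set that exceeds the budget. A set of size $Ck$ and value $\OPT_k/2$ certifies
only containment $1/(2C)$ through Fact~\ref{fact:thin}.

\paragraph{Hardness constructions.}
The perturbation in Theorem~\ref{thm:lower} starts from the edge-and-hyperedge
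instance of Oveis Gharan and Vondr\'ak~\cite{GV}; see Qi~\cite{Qi} for the
cardinality case. The smoothing step follows Vondr\'ak~\cite{V13}. We add the
base function and the terms that depend on the algorithm's output.

\section{Full Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Proof overview.}
Lemma~\ref{lem:damage} bounds the damage to the optimum.
Lemma~\ref{lem:cert} bounds the contained value in terms of the retained part of
the optimum, and Lemma~\ref{lem:sample} averages that bound over the sample. We
state the lemmas so that they also apply in the next two appendices.

Fix $j\le K$ and a set $O$ with $|O|\le j$ and $f(O)=v:=\OPT_j$. Define
\[
 \phi(S)=\min\{v,f(O\cup S)\},\qquad \omega_t=1-\frac{t+1}{j}\quad(0\le t<j).
\]
Note that $0\le\omega_t\le1-(t+\frac12)/K$.

\begin{lemma}[Damage]\label{lem:damage}
For every $S$, $\sum_{e\in N}(\phi(S)-\phi(S+e))_+\le v$. For any sets
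$S_0=\emptyset,S_1,\dots,S_j$,
\begin{equation}\label{eq:telescope}
 \frac1j\sum_{t<j}f(O\cup S_t)\ \ge\
 v-\sum_{t<j}\omega_t\bigl(\phi(S_t)-\phi(S_{t+1})\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Let $F=f(O\cup S)$. The first claim is trivial if $F=0$. Otherwise put
$y_e=(F-f(O\cup S+e))_+/F$, so that $\sum_ey_e\le1$ by Fact~\ref{fact:damage}.
Then $\phi(S+e)\ge(1-y_e)\phi(S)\ge\phi(S)-y_ev$, which proves the claim.
For~\eqref{eq:telescope}, use $f(O\cup S_t)\ge\phi(S_t)$ and telescope from
$\phi(S_0)=v$.
\end{proof}

Given numbers $\theta>0$, $T,X\ge0$ and $R(o)\ge0$ for $o\in O$, put
$h=\max\{\theta,T+X\}$. For $I\subseteq O$ define
\[
 \sigma(I)=\frac{|I|(|I|-1)}{2j^2},\qquad
 \Psi(I)=(1-\sigma(I))\,h-\frac1j\sum_{o\in O\setminus I}(T+R(o)).
\]

\begin{lemma}[Containment certificate]\label{lem:cert}
Let $I\subseteq O$ be fixed and let $S_0,\dots,S_{j-1}$ be possibly random sets.
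Suppose that numbers $M\ge h$ and $\zeta\ge0$ satisfy
\begin{align*}
 \E f(I\cup S_t)&\le M\max\{1,(|I|+t)/j\}&&(t<j),\\
 \textstyle\sum_{t<j}\E f(o\mid S_t)&\le T+R(o)+\zeta&&(o\in O).
\end{align*}
Then $2M\ge\frac1j\sum_{t<j}\E f(O\cup S_t)+\Psi(I)-\zeta$.
\end{lemma}
\begin{proof}
By submodularity,
$f(O\cup S_t)\le f(I\cup S_t)+\sum_{o\in O\setminus I}f(o\mid S_t)$.
Since $|I|\le j$, the average of $\max\{1,(|I|+t)/j\}$ over $t=0,\dots,j-1$ is
$1+\sigma(I)$. Hence
\[
 \frac1j\sum_{t<j}\E f(O\cup S_t)\le
 (1+\sigma(I))M+\frac1j\sum_{o\in O\setminus I}(T+R(o))+\zeta .
\]
Add the inequality $(1-\sigma(I))h\le(1-\sigma(I))M$.
\end{proof}

\begin{lemma}[Sampling]\label{lem:sample}
Suppose $\Pr[o\in Q]=\pi_o\ge\min\{1,R(o)/\theta\}$ for all $o\in O$, and
$\Pr[o,o'\in Q]\le\pi_o\pi_{o'}$ for $o\ne o'$. Then $\E\Psi(O\cap Q)\ge X/2$.
\end{lemma}
\begin{proof}
By the pair condition and Cauchy--Schwarz,
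\[
 \E\sigma(O\cap Q)\le\frac1{2j^2}\Bigl(\sum_{o\in O}\pi_o\Bigr)^2
 \le\frac1{2j}\sum_{o\in O}\pi_o^2 .
\]
Either $\pi_o=1$ or $R(o)\le\pi_o\theta$. In both cases
$(1-\pi_o)R(o)\le\pi_o(1-\pi_o)h$. Therefore
\[
 \E\Psi(O\cap Q)\ge
 h-\frac1j\sum_{o\in O}\Bigl[\bigl(\pi_o-\tfrac12\pi_o^2\bigr)h+(1-\pi_o)T\Bigr].
\]
The number $c_o=1-\pi_o+\pi_o^2/2$ is at least $1-\pi_o$ and at least $1/2$. So
$c_oh\ge(1-\pi_o)T+X/2$, which says that each bracket is at most $h-X/2$. This
bound is non-negative, and there are at most $j$ brackets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1 (Size and queries).}
If $L=0$ then $\OPT_K=0$ and the block has nothing to preserve. Otherwise
$\sum_{t<K}\lambda_t=4LK$, so $\sum_e\pi_e\le4LK/\theta=8K$ and $|P_K|\le10K$.
The block makes $O(nK)$ queries, each to a set of size at most $K$. Summing over
scales gives $20k$ elements and $O(nk)$ queries. With $\theta=L$, a block has at
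most $6K$ elements.

Now fix $j$ and a scale $K$ with $K/2\le j\le K$. Facts~\ref{fact:thin}
and~\ref{fact:approx} give
\begin{equation}\label{eq:scale}
 \theta\le M_j(A)\le v\le\OPT_K\le4L,
 \qquad\text{and hence}\qquad\lambda_t\ge2v\omega_t\quad(t<j).
\end{equation}
This also holds for $\theta=L$ and $j=K$. Let $x_t=r_t(w_t)$ if
$W_t\ne\emptyset$, and $x_t=0$ otherwise. Put
\begin{equation}\label{eq:TXR}
 T=\sum_{t<j}\tau_t,\qquad X=\sum_{t<j}x_t,\qquad R(e)=\sum_{t<j}r_t(e).
\end{equation}
Step $t$ gains exactly $\tau_t+x_t$, so $f(S_j)\ge T+X$.

\medskip\noindent\textbf{Step 2 (Surplus pays for damage).}
Condition on the history before a step $t<j$. If $W_t\ne\emptyset$, then
Lemma~\ref{lem:damage} and~\eqref{eq:scale} give
\begin{equation}\label{eq:pay}
 \omega_t\,\E[\phi(S_t)-\phi(S_{t+1})]
 \le\frac{\omega_tv}{|W_t|}\le\frac{\lambda_t}{2|W_t|}=\frac12\,\E x_t .
\end{equation}
If $W_t=\emptyset$, the first and last expressions are both zero. By~\eqref{eq:telescope},
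\begin{equation}\label{eq:paid}
 \E\Bigl[\frac1j\sum_{t<j}f(O\cup S_t)+\frac X2\Bigr]\ge v .
\end{equation}

\medskip\noindent\textbf{Step 3 (Containment).}
Fix the outcomes of the greedy run and of $Q$. Put $I=O\cap Q$ and $M=M_j(P_K)$.
The block contains $A$ and $S_j$, so $M\ge h$. It contains $I\cup S_t$, so
Fact~\ref{fact:thin} gives the first hypothesis of Lemma~\ref{lem:cert}.
Definition~\ref{def:window} gives the second with $\zeta=0$. Thus, for every
outcome,
\[
 2M_j(P_K)\ge\frac1j\sum_{t<j}f(O\cup S_t)+\Psi(O\cap Q).
\]
Given the greedy run, Lemma~\ref{lem:sample} shows that the last term has
expectation at least $X/2$. Taking the expectation over the run and
using~\eqref{eq:paid}, we get $2\,\E M_j(P_K)\ge v$.
\end{proof}

\section{Full Proof of Theorem~\ref{thm:whp}}\label{app:whp}

\paragraph{Proof overview.}
Step~1 uses expected marginal gains, as continuous greedy does~\cite{CCPV}.
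Steps~2 and~3 prove concentration for the sample and for the greedy choices.
Step~4 applies Lemma~\ref{lem:cert}. Besides the Chernoff--Hoeffding and
bounded-differences inequalities, we import the following bound. Its use for
submodular functions is surveyed in~\cite{V10}.

\begin{fact}[Self-bounding functions~\cite{BLM}]\label{fact:self}
Let $Z\ge0$ be a function of independent random variables, and let $Z_s$ be a
function of all of them except the $s$-th. If $0\le Z-Z_s\le\gamma$ for all $s$
and $\sum_s(Z-Z_s)\le Z$, then $\Pr[Z\le\E Z-a]\le\exp(-a^2/(2\gamma\E Z))$ for
$a>0$.
\end{fact}

Budgets $j\le\eps k$ are covered by Fact~\ref{fact:sdg} with budget
$\lfloor\eps k\rfloor$ and $\lceil1/(2\eps)\rceil\le1/\eps$ runs. This uses at
most $k$ elements. For each scale $K>\eps k$ we build a block as follows. Let
$A$, $L>0$, $\theta$ and $\lambda_t$ be as in Algorithm~\ref{alg:block}, and put
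$\eta=\eps/38$. In the analysis we fix $j\in[K/2,K]$, with $O$ and $v$ as before.

\medskip\noindent\textbf{Step 1 (Independent choices).}
Given windows $W_0,\dots,W_{t-1}$, let $S_t$ consist of one independent uniform
draw $w_s$ from each non-empty $W_s$, $s<t$. Let $g_t(e)$ be the average of
$f(e\mid S_t)$ over $\lceil32K^2\eta^{-2}(k+\ln n)\rceil$ fresh copies of $S_t$.
Define $(\tau_t,r_t,W_t)=\textsc{Window}(g_t,\lambda_t)$.

For $t<K$ the marginal gains lie in $[-4L,4L]$. By Hoeffding's inequality, except
with probability $2Ke^{-k}$, every $g_t(e)$ is within $\eta L/K$ of
$\E f(e\mid S_t)$. Condition on estimates with this property. The windows are now
fixed, and $S_0\subseteq\dots\subseteq S_K$ denotes a fresh chain drawn from them.

Put $x_t=\lambda_t/|W_t|$, or $x_t=0$ if $W_t=\emptyset$, and define $T,X,R$
by~\eqref{eq:TXR}. These are now fixed numbers, and
\begin{equation}\label{eq:three}
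\begin{gathered}
 \sum_{t<j}\E f(e\mid S_t)\le T+R(e)+\eta L,\qquad \E f(S_j)\ge T+X-\eta L,\\
 \frac1j\sum_{t<j}\E f(O\cup S_t)\ge v-\frac X2 .
\end{gathered}
\end{equation}
The first bound follows from Definition~\ref{def:window}. The second also uses
the independence of $w_t$ and $S_t$. The third follows
from~\eqref{eq:telescope} and~\eqref{eq:pay}, which still holds. In particular
$h\le5L$.

\medskip\noindent\textbf{Step 2 (The sample).}
Define $\pi$ as in Algorithm~\ref{alg:block}. Include each $e$ in $Q$ with
probability $\pi_e$, independently of all other choices. Since $\E|Q|\le8K$, we
have $\Pr[|Q|>9K]\le e^{-K/24}$. In that event the algorithm discards $Q$, and we
count a failure.

If $\pi_o<1$ then $R(o)<\theta\le h$. Changing the membership of such an $o$
therefore changes $\Psi(O\cap Q)$ by at most $3h/j\le15L/j$. By
Lemma~\ref{lem:sample} and the bounded-differences inequality,
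\begin{equation}\label{eq:psi}
 \Psi(O\cap Q)\ge X/2-\eta L
\end{equation}
except with probability $\exp(-2\eta^2j/225)$.

\medskip\noindent\textbf{Step 3 (Concentration of the contained value).}
Put $m=\lceil1/\eta\rceil$ and $\gamma=8L/(\eta^2K)$. For $i=1,\dots,m$, start
with $C_i=\emptyset$, scan the elements outside $C_1\cup\dots\cup C_{i-1}$ once,
and add $e$ whenever $f(e\mid C_i)>\gamma$. While $|C_i|\le K$ we have
$\gamma|C_i|\le4L$, so $|C_i|$ never exceeds $\eta^2K/2$. Thus $C=\bigcup_iC_i$
has at most $\eta K$ elements. By submodularity, $f(e\mid C_i)\le\gamma$ for all
$i$ and all $e\notin C$.

\begin{lemma}\label{lem:conc}
Fix $t\le K$ and a set $I$ with $|I|\le K$. Except with probability
$e^{-\eta^4K/192}$, some $U\subseteq I\cup S_t\cup C$ has
$f(U)\ge\E f(I\cup S_t)-9\eta L$.
\end{lemma}
\begin{proof}
By Fact~\ref{fact:thin}, $f(I\cup S_t)\le8L$. By Fact~\ref{fact:damage} there is
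a fixed index $i$ with $\E f(I\cup S_t\cup C_i)\ge\E f(I\cup S_t)-8\eta L$. Let
\[
 Z=\max\{f(U):I\cup C_i\subseteq U\subseteq I\cup S_t\cup C\}.
\]
Then $\E Z\ge\E f(I\cup S_t)-8\eta L$, and $Z\le12L$ by Fact~\ref{fact:thin}.
Define $Z_s\le Z$ in the same way with the draw $w_s$ omitted.

Let $U$ attain $Z$. If $Z_s<Z$, then $w_s\in U\setminus(I\cup C)$ and no other
draw equals $w_s$. In that case
\[
 Z-Z_s\le f(w_s\mid U\setminus\{w_s\})\le f(w_s\mid C_i)\le\gamma .
\]
Let $J$ be the set of these distinct elements $w_s$. Submodularity gives
$\sum_s(Z-Z_s)\le f(U)-f(U\setminus J)\le Z$. Apply Fact~\ref{fact:self} with
$a=\eta L$.
\end{proof}

\noindent\textbf{Step 4 (Containment).}
The block is $P_K=A\cup S_K\cup Q\cup C$. It has at most $12K$ elements, so the
whole core has at most $25k$. Every queried set has size at most $k$.

Condition on $Q$ and put $I=O\cap Q$. Suppose that~\eqref{eq:psi} holds, and that
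the conclusion of Lemma~\ref{lem:conc} holds for the pairs $(I,t)$, $t<j$, and
for $(\emptyset,j)$. Write $M_0=M_j(P_K)\le4L$. Since $|C|/j\le2\eta$,
Fact~\ref{fact:thin} gives
\[
 \E f(I\cup S_t)\le M_0\max\{1,(|I|+t)/j\}+17\eta L,\qquad
 \E f(S_j)\le M_0+17\eta L .
\]
Here $M_0$ is the realized value, and the expectations are fixed numbers
determined by $I$ and the windows. By~\eqref{eq:scale} and~\eqref{eq:three},
Lemma~\ref{lem:cert} applies with $M=M_0+18\eta L$ and $\zeta=\eta L$. Together
with~\eqref{eq:three} and~\eqref{eq:psi}, it yields $2M\ge v-2\eta L$. As
$L\le2v$,
\[
 M_0\ge v/2-19\eta L\ge(1/2-\eps)v .
\]
There are $O(k^2)$ failure events over all scales and budgets. Since $K>\eps k$,
their total probability is $O(k^2)e^{-\Omega(\eps^5k)}$. \qed

\section{Full Proof of Theorem~\ref{thm:fast}}\label{app:fast}

\paragraph{Proof overview.}
We use lazy evaluation~\cite{Min}, with a random test that keeps the comparison
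between damage and surplus valid.

\medskip\noindent\textbf{Step 1 (The modified block).}
Put $\eta=\eps/25$. Let $A$ be the $1/5$-approximation of
Fact~\ref{fact:approx}, let $L=f(A)>0$ and $\theta=L/2$, and use
$\lambda_t=20L(1-(t+\frac12)/K)$. For $j\in[K/2,K]$ we have $L/2\le v\le5L$ and
$\lambda_t\ge4v\omega_t$.

Maintain labels $g(e)$, initially $f(e\mid\emptyset)_+\le5L$. During step $t$,
call $e$ \emph{stale} if
\[
 f(e\mid S_t)_+<(1-\eta)g(e)-\eta L/K .
\]
To \emph{refresh} $e$ is to set $g(e)=f(e\mid S_t)_+$. By submodularity the labels
are always upper bounds on the marginal gains. Let
\[
 H=K+n\bigl\lceil1+\eta^{-1}\ln(5K/\eta)\bigr\rceil,\qquad
 m=\lceil\log_2(H/\eta)\rceil .
\]
Step $t$ repeats the following \emph{attempt} until it ends.
\begin{enumerate}
\item Compute $(\tau,r,W)=\textsc{Window}(g,\lambda_t)$. If $W=\emptyset$, end the
step with $x_t=0$ and $S_{t+1}=S_t$.
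\item Independently draw $m$ test elements from the distribution $r/\lambda_t$ and
one uniform element $w\in W$. If any of these is stale, refresh it and start a new
attempt.
\item Otherwise end the step with $x_t=r(w)$. Set $S_{t+1}=S_t+w$ if
$f(w\mid S_t)>0$, and $S_{t+1}=S_t$ if not.
\end{enumerate}
Let $\tau_t,r_t$ be the values from the last attempt of step $t$. Form $Q$ and
$P_K$ as in Algorithm~\ref{alg:block}. Since $\sum_t\lambda_t/\theta=20K$, the
block has at most $22K$ elements and the core at most $44k$.

A stale label exceeds $\eta L/K$, and a refresh multiplies it by at most
$1-\eta$. So a block makes at most $H$ attempts and
$O(Hm)=O(n\eps^{-1}\log^2(n/\eps))$ queries. There are $O(\log(2k))$ blocks.

\medskip\noindent\textbf{Step 2 (Damage).}
Condition on the history before an attempt in a step $t<j$ with $W\ne\emptyset$.
Let $q$ be the fraction of the total surplus $\lambda_t$ that lies on elements
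that are not stale. The tests pass with probability $q^m$, so the attempt
contributes $q^{m+1}\lambda_t/|W|$ to $X$ in expectation. By
Lemma~\ref{lem:damage}, the expected decrease of $\phi$, multiplied by $\omega_t$,
is at most $q^m\omega_tv/|W|$.

If $q\ge1/2$, this is at most half of the contribution to $X$. If $q<1/2$, it is
at most $\eta v/H$. Summing over the at most $H$ attempts and
using~\eqref{eq:telescope} gives
\[
 \E\Bigl[\frac1j\sum_{t<j}f(O\cup S_t)+\frac X2\Bigr]\ge(1-\eta)v .
\]

\medskip\noindent\textbf{Step 3 (Containment).}
Step $t$ gains at least $(1-\eta)(\tau_t+x_t)-\eta L/K$. Since $M_j(P_K)\le5L$,
\[
 T+X\le\frac{M_j(P_K)+\eta L}{1-\eta}\le M_j(P_K)+12\eta L .
\]
For every outcome, Lemma~\ref{lem:cert} therefore applies with $I=O\cap Q$,
$M=M_j(P_K)+12\eta L$ and $\zeta=0$. Lemma~\ref{lem:sample} and Step~2 then give
\[
 2\,\E M_j(P_K)\ge(1-\eta)v-24\eta L\ge(1-49\eta)v\ge(1-2\eps)v .
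\]
This proves the theorem. \qed

\section{Full Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Proof overview.}
Step~1 defines two continuous functions, and Step~2 bounds their values on the
core. Step~3 interpolates between them. Step~4 runs the algorithm and builds a set
function consistent with its transcript. Step~5 computes the gap. The notation
of this appendix is independent of Appendices~\ref{app:main}--\ref{app:fast}.

Call a function on a box \emph{DR} if each of its partial derivatives is
non-increasing in every coordinate. For a function with Lipschitz gradient, this
holds if all second partial derivatives are non-positive almost everywhere.

\medskip\noindent\textbf{Step 1 (Two DR functions).}
Put $\kappa=1/(20\ell)$ and $\delta=10^{-4}\kappa$. The variables are
$(x,v,a,b,y,r,d)\in[0,1]^7$, and we abbreviate
\[
 u=(1-\delta)x+\delta v,\qquad t=(a+b)/2,\qquad s=r+d .
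\]
Let $c(z)=1-e^{-z/2}$ on $[0,1]$, extended to $[1,2]$ by its tangent at $1$. Then
$c$ is concave, $0\le c<1$, and $c'>0.303$. Let
\[
 q(\xi)=\begin{cases}\frac34\xi^2,&|\xi|\le\frac15,\\[2pt]
 0.3|\xi|-0.03,&|\xi|\ge\frac15.\end{cases}
\]
Then $0\le q(\xi)\le0.3|\xi|$, $|q'|\le0.3$ and $0\le q''\le3/2$. Both $c$ and $q$
have Lipschitz derivatives. Define
\begin{align*}
 G_0&=\tfrac32t(1-t)+2(1-t)\bigl(c(s)+c(y)-c(s)c(y)\bigr),\\
 G_1&=\tfrac34(a+b-2ab)+(1-a)c(s)+(1-b)\bigl(c(s)+y-c(s)y\bigr)
      -r\,q(a-b)-8rby^2,\\
 F_0&=u+(1-u)s+(1-u)y+\kappa G_0,\\
 F_1&=u+(1-u)s+(1-v)y+\kappa G_1 .
\end{align*}
After $G_0$ and $G_1$ are substituted, every displayed summand is DR except
$-r\,q(a-b)$. That term can have a positive second derivative only for the pairs
$(a,b)$, $(a,r)$ and $(b,r)$. For these pairs,
\begin{align*}
 \partial_a\partial_bG_1&=-\tfrac32+rq''\le0,\\
 \partial_a\partial_rG_1&=-c'(s)-q'\le0,\\
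 \partial_b\partial_rG_1&=-(1-y)c'(s)+q'-8y^2\le-0.003+0.303y-8y^2\le0 .
\end{align*}
The last inequality holds because $0.303^2<4\cdot8\cdot0.003$. So $F_0$ and $F_1$
are DR.

The last two terms of $G_1$ sum to at least $-9r$ and have $r$-derivative at least
$-9$. They do not depend on $d$. All other summands are non-negative and
non-decreasing in $r$ and $d$. Since $u+(1-u)s\ge r$, for $i=0,1$ we get
\begin{equation}\label{eq:basic}
 F_i\ge r/2,\qquad\partial_dF_i\ge0,\qquad\partial_rF_i\ge-9\kappa .
\end{equation}

\medskip\noindent\textbf{Step 2 (Values when $y=d=0$).}
We claim that
\begin{equation}\label{eq:corevalue}
 F_0,\ F_1\le1+0.874\,\kappa\qquad\text{whenever }y=d=0 .
\end{equation}
As $u+(1-u)r\le1$, it suffices to bound $G_0$ and $G_1$. Put $c_1=c(1)<0.3935$.
Then
\[
 G_0\le(1-t)\bigl(\tfrac32t+2c_1\bigr)\le\tfrac16\bigl(\tfrac32+2c_1\bigr)^2<0.872 .
\]
For $G_1$ we have $\partial_rG_1\ge0.3(2-a-b-|a-b|)\ge0$, so we may take $r=1$. By
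symmetry we may assume $a\ge b$. Using $a+b-2ab=2t(1-t)+(a-b)^2/2$,
\[
 G_1=(1-t)\bigl(\tfrac32t+2c_1\bigr)+\tfrac38(a-b)^2-q(a-b).
\]
This is below $0.872$ when $a-b\le1/5$. On the triangle $a-b\ge1/5$, the function
is affine in $a$ and in $b$ separately. Its maximum there is therefore attained on
the line $a-b=1/5$ or at $(a,b)=(1,0)$. The value at that corner is
$0.75+c_1-0.27<0.874$. This proves~\eqref{eq:corevalue}.

\medskip\noindent\textbf{Step 3 (Smoothing).}
Let $\rho=\sqrt{(x-v)^2+(a-b)^2+y^2}$ and $D=F_1-F_0$. Explicitly,
\begin{align*}
 D={}&(1-\delta)(x-v)y+\kappa\bigl[\tfrac38(a-b)^2-r\,q(a-b)-8rby^2\bigr]\\
 &+\kappa(1-c(s))\bigl[\tfrac12(a-b)y+(1-t)(y-2c(y))\bigr].
\end{align*}
Since $c(0)=0$ and $c'(0)=1/2$, we have $|D|=O(\rho^2)$ and $\|\nabla D\|=O(\rho)$
uniformly on the box.

Fix a smooth function $\psi\colon\mathbb R\to[0,1]$ that equals $0$ on
$(-\infty,-2]$ and $1$ on $[-1,\infty)$. For $\beta\in(0,1)$, put
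$\chi=\psi(\beta\ln\rho)$, with $\chi=0$ at $\rho=0$. Then $\chi=0$ for
$\rho\le\rho_0:=e^{-2/\beta}$ and $\chi=1$ for $\rho\ge1$. Also
$\|\nabla\chi\|=O(\beta/\rho)$ and $\|\nabla^2\chi\|=O(\beta/\rho^2)$. Define
\[
 F=(1-\chi)F_0+\chi F_1+\delta\bigl(1-e^{-(u+t+s+y)}\bigr).
\]
Almost everywhere, the Hessian of the first two terms is
\[
 (1-\chi)\nabla^2F_0+\chi\nabla^2F_1
 +\nabla\chi\,\nabla D^{\top}+\nabla D\,\nabla\chi^{\top}+D\,\nabla^2\chi ,
\]
so each of its entries is at most $O(\beta)$. Every Hessian entry of the third
term of $F$ is at most $-\delta^3e^{-5}$. Choose $\beta$, depending only on
$\ell$, so small that $F$ is DR. Since $\chi$ does not depend on $r$ or $d$, the
function $F$ also satisfies~\eqref{eq:basic}.

\medskip\noindent\textbf{Step 4 (The instance).}
Let $k$ be a large multiple of the integer $2/\delta^2$. The ground set is the
disjoint union of sets $A$, $A'$ and $Z$, where $|A|=|A'|=\delta k$ and
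$|Z|=(\ell+\lceil10/\rho_0\rceil)k$. For a set $S$, let $u$ and $t$ be the
fractions of $A$ and $A'$ that lie in $S$, and let $z=\min\{1,|S\cap Z|/k\}$. The
\emph{null function} is
\[
 f_0(S)=u+(1-u)z+\kappa\bigl[\tfrac32t(1-t)+2(1-t)c(z)\bigr]
 +\delta\bigl(1-e^{-(u+t+z)}\bigr).
\]
This expression is non-negative, DR and non-decreasing in $z$, so $f_0$ is a valid
submodular input. Run the algorithm on $f_0$. This fixes its queries and its output
$P$.

Now choose uniformly random subsets
\[
 B\subseteq A,\ |B|=\delta|A|;\qquad B'\subseteq A',\ |B'|=|A'|/2;\qquad
 Y\subseteq Z\setminus P,\ |Y|=(1-2\delta)k .
\]
For a set $S$, let $x,v,a,b$ be the fractions of $A\setminus B$, $B$,
$A'\setminus B'$ and $B'$ that lie in $S$. These are consistent with $u$ and $t$
above. Let
\[
 y=\frac{|S\cap Y|}{k},\qquad r=\frac{|S\cap Z\cap P|}{k}\le\ell,\qquad
 d=\frac{|(S\cap Z)\setminus(P\cup Y)|}{k},
\]
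and define
\[
 f(S)=F\bigl(x,v,a,b,y,\min\{r,1\},\min\{d,1\}\bigr)-9\kappa(r-1)_+ .
\]

\emph{Validity.} By~\eqref{eq:basic}, the DR function $F+9\kappa r$ is
non-decreasing in $r$ and $d$. Capping these two variables at $1$ therefore
preserves diminishing returns. Subtracting the modular function $9\kappa r$ gives
$f$, so $f$ is submodular. If $r\le1$, then $f\ge0$ by~\eqref{eq:basic}. If $r>1$,
then $f\ge1/2-9\kappa\ell>0$.

\emph{Indistinguishability.} Fix a query $S$ of the null run. Since $|S|\le k$, we
have $s+y=z\le1$, and so $c(s)+c(y)-c(s)c(y)=c(z)$. It follows that $f(S)=f_0(S)$
whenever $\rho\le\rho_0$.

Over the choice of $B,B',Y$, we have $\E v=u$, $\E b=t$ and
$\E y\le k/|Z\setminus P|\le\rho_0/10$. By Hoeffding's inequality for sampling
without replacement~\cite{Hoe}, each of $v,b,y$ is within $\rho_0/10$ of its mean,
except with probability $e^{-\Omega_\ell(k)}$. In that case
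$|x-v|=|u-v|/(1-\delta)$, $|a-b|=2|t-b|$ and $y$ are all at most $\rho_0/5$, so
$\rho\le\rho_0$. For small $c_\ell$ and large $k$, a union bound over the
$e^{c_\ell k}$ queries gives a choice of $B,B',Y$ for which $f$ and $f_0$ agree on
every query. Fix that choice. On input $f$, the algorithm again returns $P$.

\medskip\noindent\textbf{Step 5 (The gap).}
Every feasible subset of $P$ has $y=d=0$ and $r\le1$. By~\eqref{eq:corevalue},
\[
 M_k(P)\le1+0.874\kappa+\delta=1+0.8741\kappa .
\]
The set $(A\setminus B)\cup(A'\setminus B')\cup Y$ is feasible. It has $x=a=1$,
$v=b=r=d=0$, $y=1-2\delta$ and $\chi=1$. Hence
\[
 \OPT_k\ge2-3\delta+\kappa\bigl(\tfrac74-2\delta\bigr)\ge2+1.7495\kappa .
\]
Since $\kappa=1/(20\ell)\le1/20$,
\[
 \frac{M_k(P)}{\OPT_k}\le\frac12-\frac{0.00065\,\kappa}{2+1.7495\,\kappa}
 \le\frac12-0.0003\,\kappa\le\frac12-\frac{10^{-5}}{\ell}.
\]
This proves the theorem. \qed

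\end{document}
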